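# Demoting Correct Answers: When SFT and RFT Keep Forgetting on Classification Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

What decides whether a fine-tuning rule keeps forgetting? We study this question in the linear-softmax model of Liang et al. (2026), where each of two answers can be expressed in several styles. They separate supervised fine-tuning (SFT) from reinforcement fine-tuning (RFT) over a short interval, using population updates and an exactly symmetric checkpoint. We prove an infinite-horizon separation between zero error and chance, with sampled updates and from every checkpoint.

For a broad class of rules that never lower the score of a correct token, the last iterate's error vanishes almost surely. This holds at every constant step size and along every adaptive sequence of regular prompt distributions. The class includes exact policy gradient, GRPO and some fully offline rules. In contrast, after $N$ steps of training, $\Theta(N^{1/3})$ SFT steps on correct demonstrations in a new style can return an old task to chance, and this can happen infinitely often. Any positive weight on competing correct tokens produces the collapse, while weight zero removes it. An arbitrarily small style bonus can also send on-policy RFT to chance. In this model, on-policy sampling is therefore neither necessary nor sufficient for retention.

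## 1 Introduction

Fine-tuning can damage abilities that a model already has. Several studies find less damage under RFT than under SFT and attribute the difference to on-policy data (Shenfeld et al., 2026; Chen et al., 2026). Recent experiments dispute that attribution (Joshi et al., 2026).

Liang et al. (2026) introduce a model in which the issue can be examined exactly. All tasks share one semantic rule and every teacher is correct, but teachers prefer different styles. From a perfect checkpoint with no style preference, population RFT stays perfect, while population SFT makes some errors during a short initial interval.

That result leaves the long run open on both sides. The RFT guarantee rests on a symmetry that pretrained models lack and that a single sampled update can break. The SFT errors disappear if training on the new task continues. We therefore ask:

> *Over an unending sequence of tasks with correct supervision, which rules eventually stop forgetting, and what makes them stop?*

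Our main contributions are:

- **Global retention without symmetry.** We identify a class of *contrastive* rules, which move score only from wrong tokens to correct ones. Their last iterate converges to zero error from every checkpoint, however the tasks are chosen. From a well-aligned checkpoint, the error stays small at all times (Theorem 1).
- **Recurring collapse under SFT.** However long SFT has trained, a much shorter run with a new correct teacher can reduce an old task to chance (Theorem 2). In a family of losses that weights the other correct tokens by $\lambda$, forgetting vanishes on all task sequences if and only if $\lambda=0$ (Corollary 3).
- **Collapse under on-policy training.** Exact policy gradient can suffer the same loss once the reward contains any positive style bonus (Theorem 4).

**Additional related work:** see Appendix A.

## 2 Preliminaries

### 2.1 Problem setup

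**Semantic classes.** The vocabulary $\mathcal A=\mathcal A_0\sqcup\mathcal A_1$ has $M\ge2$ tokens per class, and $n=2M$. Let $\sigma(a)$ be the class of token $a$. Fix a unit vector $u\in\mathbb R^p$, $p\ge2$, and write each prompt as $x=zu+y$ with $y\perp u$. The correct class is $\mathbf 1\{z>0\}$.

**Policy.** A matrix $W\in\mathbb R^{n\times p}$ with rows $w_a$ defines $\pi_a(x)=\operatorname{softmax}(Wx)_a$. Let $P(x)$ be the total probability of the correct tokens. Predictions use a top-scoring token. We write $W^\perp=W(I-uu^\top)$, use Frobenius norms for matrices, and denote the standard basis of $\mathbb R^n$ by $e_a$.

**Tasks.** A task consists of a prompt density and a teacher. The teacher outputs a correct token $a^\star$ whose law depends on $x$ only through the correct class. The *Gaussian tasks* of Liang et al. have $x\sim N(\mu,I)$ with $\mu\perp u$, and our negative results use only these.

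Our positive result allows any *$K$-regular* density, meaning a positive density $\nu$ with

$$
\nu(x)\le Ke^{-\|x\|/K},\qquad |\log\nu(x)-\log\nu(x')|\le K(1+\|x\|+\|x'\|)\|x-x'\|.
$$

Gaussian and product Laplace laws with identity covariance and bounded means are $K$-regular for a common $K$. No margin is assumed.

### 2.2 Learning rules

**Weighted SFT.** For $\lambda\in[0,1]$, the rule $\mathrm{SFT}_\lambda$ is gradient descent with constant step size $\eta$ on the convex loss

$$
\log\Big(1+\sum_{b\text{ wrong}}\frac{\pi_b}{\pi_{a^\star}}+\lambda\sum_{a\text{ correct},\,a\ne a^\star}\frac{\pi_a}{\pi_{a^\star}}\Big).\tag{1}
$$

Ordinary SFT is $\lambda=1$. At $\lambda=0$, the other correct tokens are masked out.

**Contrastive rules.** A rule is *contrastive* if its increment on a prompt $x$ has the form

$$
\Delta=\eta\sum_{a\text{ correct},\ b\text{ wrong}}v_{ab}(e_a-e_b)x^\top,\qquad v_{ab}\ge0,\quad v:=\sum v_{ab}\le K,\tag{2}
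$$

and satisfies the three conditions below. The coefficients may be random. Let $\bar v_{ab}(x)$ be their means given the history and $x$, and put $D(x)=\sum\bar v_{ab}(x)$.

- **(C1)** Well-ordered pairs receive little weight: $\bar v_{ab}\le K\pi_b/\pi_a$.
- **(C2)** Uncertain prompts cause updates: $D\ge P(1-P)/K$.
- **(C3)** Update sizes are stable: $D(x)\le KD(x')$ whenever $x,x'$ have the same correct class and $\max_a|\log\pi_a(x)-\log\pi_a(x')|\le1$.

By Lemma B.1, the following rules are contrastive:

- exact policy gradient for the correctness reward, which is the RFT rule of Liang et al.;
- RLOO (Ahmadian et al., 2024) and GRPO (Shao et al., 2024), with any group size at least two, one step per batch and no KL penalty;
- $\mathrm{SFT}_0$;
- offline DPO (Rafailov et al., 2023) with unit temperature and uniform reference, comparing a demonstration with a uniformly drawn wrong token.

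A step may use one fresh prompt, average over a fresh mini-batch, or use the population mean. Theorems 1 and 2 cover all three.

### 2.3 Continual learning

Let $W_s$ be the iterate after $s$ steps and $W^{(T)}$ the checkpoint after $T$ tasks, each lasting at least one step. Let $\mathcal L_t$ be the probability of predicting the wrong class on task $t$. The metrics of Liang et al. are

$$
\mathcal G^{(T)}=\frac1T\sum_{t\le T}\mathcal L_t(W^{(T)}),\qquad 
\mathcal F^{(T)}=\frac1{T-1}\sum_{t<T}\Big(\mathcal L_t(W^{(T)})-\min_{1\le l<T}\mathcal L_t(W^{(l)})\Big).
$$

We control all tasks at once through

$$
\theta(W)=\inf\{\theta\ge0:\text{ the prediction is correct whenever }|z|>\theta\|y\|\}.
$$

The error is $O(\theta(W))$ uniformly over $K$-regular densities. On a Gaussian task it is at most $\theta(W)\,\mathbb E\|y\|$.

## 3 Main Results

### 3.1 Contrastive rules stop forgetting

Let $\xi_a=(2\sigma(a)-1)\langle w_a,u\rangle$. Call $W$ *$(\Gamma,\varepsilon)$-aligned* if, after a common vector is subtracted from all rows:

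- every $\xi_a$ lies in $[0,2\Gamma]$;
- each class has a token with $\xi_a\ge\Gamma$;
- $\|W^\perp\|\le\varepsilon\Gamma$.

This allows style preferences of the same order as the semantic weights.

**Theorem 1 (Global retention).** *Run a contrastive rule with any constant $\eta>0$. At each step, the prompt density may be any $K$-regular density chosen from the history. Put $\vartheta=6^{-n}$.*

*(i) (Every checkpoint) For every $W_0$, almost surely $\theta(W_s)=O(s^{-\vartheta/16})$. In particular, $\mathcal G^{(T)}\to0$ and $\mathcal F^{(T)}\to0$.*

*(ii) (Every time) There are $C,c>0$, depending only on $K,M,p,\eta$, with the following property. If $W_0$ is $(\Gamma,\varepsilon)$-aligned with $\Gamma\ge C$ and $\varepsilon\le1$, then with probability at least $1-C\Gamma^{-c}$,*

$$
\sup_{s\ge0}\theta(W_s)\le4\varepsilon+C\Gamma^{-c}.
$$

The proof is in Appendix C.1.

The signs in (2) make every $\xi_a$ nondecreasing. The difficulty is to show that $W^\perp$ grows more slowly. Without a margin, the usual perceptron estimate allows both parts to grow at the same rate, and with changing tasks there is no fixed objective to descend.

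We gain a power by clustering the rows of $W^\perp$. An update within a cluster leaves its center fixed. An update between distant clusters adds appreciable energy only when the prompt lies in a thin slab. A maximum over all partitions tracks the clusters as they change.

### 3.2 SFT returns to chance

Fix $a_0\in\mathcal A_0$ and distinct $a_1,a_2\in\mathcal A_1$. Let $\mathsf A,\mathsf B$ be Gaussian tasks with means $\mu_{\mathsf A},\mu_{\mathsf B}$. Both teachers express class 0 by $a_0$. Teacher $\mathsf A$ expresses class 1 by $a_1$, and teacher $\mathsf B$ by $a_2$.

For the strongest statements we use *opposed tasks of scale $m$*. These have $\mu_{\mathsf A}=md_{\mathsf A}$ and $\mu_{\mathsf B}=md_{\mathsf B}$, for any fixed unit vectors orthogonal to $u$ with $\alpha:=-\langle d_{\mathsf A},d_{\mathsf B}\rangle>0$.

**Theorem 2 (Collapse after long training).** *Fix $\lambda\in(0,1]$ and $\delta\in(0,1/2)$. Run $\mathrm{SFT}_\lambda$ from any $W_0$ for $N$ steps on $\mathsf A$, then for $k_N$ steps on $\mathsf B$. In each case below, for every sufficiently small $\eta$ there is $k_N=\Theta(N^{1/3})$ such that the conclusion holds with probability at least $1-\delta$ for all large $N$, uniformly over bounded sets of $W_0$.*

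*(i) (Chance level) For opposed tasks of any sufficiently large fixed scale,*

$$
\mathcal L_{\mathsf A}(W_N)\le\delta,\qquad \mathcal L_{\mathsf A}(W_{N+k_N})\ge\tfrac12-\delta,\qquad \mathcal L_{\mathsf B}(W_{N+k_N})\le\delta.
$$

*(ii) (Any nonzero mean) For any $\mu_{\mathsf A}$ and any $\mu_{\mathsf B}\ne0$,*

$$
\mathcal L_{\mathsf A}(W_{N+k_N})-\mathcal L_{\mathsf A}(W_N)\ge c,
$$

*where $c>0$ does not depend on $N$ or $\eta$.*

The proof is in Appendix C.2.

**Corollary 3 (Dichotomy at $\lambda=0$).** *Fix $W_0$ and give every task the same fixed number of steps.*

*(i) If $\lambda=0$, then $\mathcal F^{(T)}\to0$ almost surely for every $\eta>0$ and every sequence of $K$-regular tasks.*

*(ii) If $\lambda>0$, then for every $\delta>0$ there are two Gaussian tasks with the following property. For every sufficiently small $\eta$, some deterministic sequence of these tasks has $\limsup_T\mathcal F^{(T)}\ge\frac12-\delta$ almost surely.*

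The proof is in Appendix C.3.

**Remark 1 (A common checkpoint).** Take ordinary SFT and $W_0=0$. The proof shows that, with probability at least $1-\delta$, the checkpoint $W_N$ is $(\Gamma,\varepsilon)$-aligned with $\Gamma=\Theta(N^{1/3})$. Here $\varepsilon$ can be made arbitrarily small by decreasing $\eta$. From this one checkpoint, SFT falls to chance, while each contrastive rule stays accurate forever with high probability. The order $N^{1/3}$ is optimal, since $k$ steps move the weights by $O(k)$ in expectation.

### 3.3 On-policy sampling does not prevent collapse

Theorem 1 covers offline rules, so on-policy sampling is not necessary for retention. To see that it is not sufficient, add a style bonus to the reward:

$$
r_\kappa(a,x)=\mathbf 1\{a\text{ correct}\}\,(1+\kappa\mathbf 1\{a=a_2\}).
$$

For $\kappa>0$, policy gradient can lower the scores of correct tokens.

**Theorem 4 (Collapse from a style bonus).** *Fix $\kappa,\varepsilon\in(0,1]$ and $\delta>0$, and take opposed tasks of scale $m$. Start with row $0$ for $a_2$, rows $\gamma(u-\varepsilon d_{\mathsf B}/m)$ for the rest of $\mathcal A_1$, and rows $-\gamma u$ for $\mathcal A_0$. For all large $m,\gamma$ and sufficiently small $\eta$, exact population policy gradient for $r_\kappa$ on the prompts of $\mathsf B$ reaches an iterate with*

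$$
\mathcal L_{\mathsf A}\ge\tfrac12-\delta,\qquad \mathcal L_{\mathsf B}\le\delta.
$$

The proof is in Appendix C.4.

This checkpoint is $(\gamma,\varepsilon\sqrt M/m)$-aligned. With $\kappa=0$, Theorem 1(ii) keeps both errors below $5\varepsilon\sqrt M$ forever, once $m$ and then $\gamma$ are large.

## 4 Conclusion

In this model, retention under RFT survives arbitrary initial styles, sampled rollouts and adversarial task changes. It follows from the sign pattern of the update together with mild size conditions, and offline rules can share these properties. Letting correct tokens compete, even with a small weight, can cause chance-level forgetting under both SFT and RFT.

**Limitations.** We keep the single-token, two-class linear model, and the monotonicity of $\xi_a$ uses the two-class structure. The exponent in Theorem 1 is very small and is not claimed to be sharp. Theorem 2 uses deterministic teachers. The collapses in Corollary 3 are increasingly far apart, and accuracy recovers between them. The necessity statement concerns the family (1). REINFORCE without a baseline is not contrastive, and we do not settle its behavior.

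## Appendix A. Literature Review

**Theories of the SFT–RFT gap.** The closest work is Liang et al. (2026), to whom the model and the idea of style drift along a task mean are due. Other separations use mixture models (Balasubramanian and Kasiviswanathan, 2026), strategy selection (Cheng et al., 2026) or reasoning graphs (Uemura and Suzuki, 2026).

**Convergence and continual learning.** Mousavi-Hosseini and Erdogdu (2026) analyze averaged or random policy-gradient iterates under a margin and a unique correct response. For finitely many prompts with unique answers, He et al. (2026) find the sharp margin that guarantees almost-sure success, and show that prompts can be lost below it. Evron et al. (2023) and Jung et al. (2025) prove convergence for separable finite datasets in cyclic or random order. Theorem 1 treats the last iterate with several correct answers, zero margin and adaptive order. It uses regularity of the densities in place of a margin.

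**Mechanisms and techniques.** Kühn et al. (2026) derive one-third scaling for online softmax training on a single task. Shared logit shifts are a known source of forgetting (Wu et al., 2019; Palit et al., 2026), and our collapse is of this type. Softmax masking appears in class-incremental learning (Caccia et al., 2022). Comparing progress along a separator with energy growth goes back to Novikoff (1962). Our multiscale argument is inspired by the perceptron cycling theorem (Block and Levin, 1970), and our potential is built from a penalized k-means objective (compare Kulis and Jordan, 2012).

## Appendix B. Supporting lemmas

**Lemma B.1 (Examples).** *The rules listed in Section 2.2 are contrastive for a suitable $K$.*

*Proof.* Exact policy gradient has $v_{ab}=\pi_a\pi_b$.

For a group of $G$ sampled tokens $A_i$, the advantages are the centered rewards divided by a normalizer $d$. They sum to zero, so the increment is

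$$
\frac{\eta}{G^2d}\sum_{i\text{ correct},\ j\text{ wrong}}(e_{A_i}-e_{A_j})x^\top.
$$

On groups containing both rewards, $d$ takes finitely many positive values. Other groups give no update. Thus $\bar v_{ab}$ is within constant factors of $\pi_a\pi_b$, and $D$ is within constant factors of $P(1-P)$. Conditions (C1)–(C3) follow in these cases.

If $\rho$ is the teacher's law on the correct class, then $\mathrm{SFT}_0$ and DPO have, respectively,

$$
\bar v_{ab}=\frac{\rho(a)\pi_b}{\pi_a+1-P},\qquad \bar v_{ab}=\frac{\rho(a)\pi_b}{M(\pi_a+\pi_b)}.
$$

Both have $v\le1$, $\bar v_{ab}\le\pi_b/\pi_a$ and $D\ge(1-P)/M$. Under the perturbation in (C3), each ratio changes by a factor of at most $e^2$. ∎

For a partition $\mathcal P$ of $\mathcal A$, let $\Pi_{\mathcal P}$ replace each row of a matrix by the average of its block. Given $L_0\ge n$, set $L_{j+1}=L_j^6$ and

$$
\Psi(\Omega)=\max_{\mathcal P}\big(\|\Pi_{\mathcal P}\Omega\|^2+L_{n-|\mathcal P|}^2\big).
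$$

**Lemma B.2 (Partition potential).** *The function $\Psi$ is convex, and $\|\Omega\|^2\le\Psi(\Omega)\le\|\Omega\|^2+L_{n-1}^2$. Let $\Omega$ have rows $\omega_a$, let $\Omega'=\Omega+t(e_a-e_b)y^\top$ with $t\ge0$, and put $h=\langle\omega_a-\omega_b,y\rangle$. Then*

$$
\Psi(\Omega')-\Psi(\Omega)\le2t\sum_{j=0}^{n-2}\mathbf 1\Big\{\|\omega_a-\omega_b\|\ge\frac{L_{j+1}}{\sqrt n}-2t\|y\|\Big\}\big[h+2t\|y\|^2+2L_j\|y\|\big]_+.
$$

*Proof.* The first claims hold because each $\Pi_{\mathcal P}$ is an orthogonal projection, and the partition into singletons gives the identity.

Let $\mathcal P$ attain the maximum at the new point $\Omega'$, and put $j=n-|\mathcal P|$. Let $I\ni a$ and $J\ni b$ be its blocks, with row averages $m_I,m_J$ in $\Omega'$. By convexity of $\|\Pi_{\mathcal P}\cdot\|^2$,

$$
\Psi(\Omega')-\Psi(\Omega)\le\|\Pi_{\mathcal P}\Omega'\|^2-\|\Pi_{\mathcal P}\Omega\|^2\le2t\langle m_I-m_J,y\rangle.
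$$

The right side vanishes if $I=J$, so assume $I\ne J$.

Comparison with the singleton partition gives $\|\Omega'-\Pi_{\mathcal P}\Omega'\|\le L_j$. Hence $m_I-m_J$ is within $2L_j$ of $\omega_a-\omega_b+2ty$. This yields the bracket.

Merging $I$ and $J$ lowers $\|\Pi_{\mathcal P}\Omega'\|^2$ by $\frac{|I||J|}{|I|+|J|}\|m_I-m_J\|^2$. Maximality therefore gives $\frac n4\|m_I-m_J\|^2\ge L_{j+1}^2-L_j^2$. Since $L_j\ge n$, it follows that $\|m_I-m_J\|-2L_j\ge L_{j+1}/\sqrt n$. This yields the indicator. ∎

For $\lambda>0$, let $\tilde\pi$ be obtained from $\pi$ by multiplying the probabilities of the correct tokens other than $a^\star$ by $\lambda$ and renormalizing. The loss (1) is $-\log\tilde\pi_{a^\star}$, and its negative gradient is $(e_{a^\star}-\tilde\pi)x^\top$. Write $f_{\mathsf A},f_{\mathsf B}$ for the population losses.

**Lemma B.3 (Gradient noise).** *For $\lambda>0$, there is $C$ such that $\mathbb E_{\mathsf A}\|(e_{a^\star}-\tilde\pi)x^\top\|^2\le Cf_{\mathsf A}(W)$ for all $W$.*

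*Proof.* Put $h(x)=1-\tilde\pi_{a^\star}(x)$. The squared norm is at most $2h(x)\|x\|^2$.

If some competitor scores at least as high as $a^\star$ at $x$, then $h(x/2)\ge\lambda/2$. Otherwise $h(x)\le h(x/2)$. In both cases $h(x)\le(2/\lambda)h(x/2)$.

The Gaussian density satisfies $\|x\|^2\nu(2x)\le C\nu(x)$. A change of variables thus gives $\mathbb E[h\|x\|^2]\le C\,\mathbb Eh$. Finally, $h\le-\log(1-h)$. ∎

Call the tokens other than $a_0,a_1$ *spare*. Let $V_q$ have row $u$ for $a_1$, row $-u$ for $a_0$, and rows $(2\sigma(a)-1)qu$ for spare tokens. Put $q_0=1-\sqrt\lambda/2$, which does not depend on the task means.

**Lemma B.4 (Population SFT on one task).** *Let $\bar W_s$ be population $\mathrm{SFT}_\lambda$ on $\mathsf A$ from zero, with $\lambda>0$ and $\eta\le1$. Then $\bar w_{a_1}-\bar w_{a_0}=2\gamma_su$ with $\gamma_s$ nondecreasing. Moreover, $\|\bar W_s-\gamma_sV_{q_s}\|\le C$ for some $q_s\in[0,q_0]$, with $C$ independent of $s$ and $\eta$.*

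*Proof.* Write $\mu_{\mathsf A}=\|\mu_{\mathsf A}\|d$ with a unit vector $d\perp u$. The loss is invariant under three operations: permuting spare tokens within a class; reversing $z$ while exchanging the classes; and negating $\{u,d\}^\perp$.

Hence $a_1,a_0$ have rows $\pm\gamma u+\omega d$, and spare tokens have rows $\pm\chi u+\omega'd$. The rows sum to zero, so $\omega+(M-1)\omega'=0$. Put $\beta=\omega-\omega'$, $t=|z|$, $Y=\langle d,x\rangle$, and

$$
E_+=\lambda e^{-(\gamma-\chi)t-\beta Y},\quad E_-=e^{-(\gamma+\chi)t-\beta Y},\quad Z=1+e^{-2\gamma t}+(M-1)(E_++E_-).
$$

The increments are

$$
\Delta\gamma=\frac\eta2\,\mathbb E\frac{t\,(2e^{-2\gamma t}+(M-1)(E_++E_-))}Z,\quad 
\Delta\chi=\frac\eta2\,\mathbb E\frac{t\,(E_--E_+)}Z,\quad 
\Delta\beta=\frac{\eta M}2\,\mathbb E\frac{Y(E_++E_-)}Z.
$$

They are bounded, and $|\Delta\chi|\le\Delta\gamma$. Thus $|\chi|\le\gamma$ at all times.

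*Bound on $\beta$.* We can write $(M-1)(E_++E_-)/Z=\rho e^{-\beta Y}/(1+\rho e^{-\beta Y})$, where $0<\rho=\rho(t)\le M-1$. For $\beta>0$, the mean of $Y$ times this quantity, given $t$, is at most $\rho(1/\beta-\mathbb EY_-/M)$. This is negative for large $\beta$. The case of large negative $\beta$ is symmetric, so $\beta$ stays bounded.

*Bound on $\chi$.* If $\chi\le0$, then $\Delta\chi\ge0$, so $\chi\ge-C$. Suppose $\chi>0$ and fix $Y$. Then $E_--E_+$ is positive before $t_0=\log(1/\lambda)/(2\chi)$ and negative after it, while $1/Z$ is nondecreasing in $t$. Replacing $Z(t)$ by $Z(t_0)$ therefore increases the integrand. So $\Delta\chi\le0$ whenever

$$
j(\gamma+\chi)\le\lambda j(\gamma-\chi),\qquad j(r):=\mathbb E[te^{-rt}].
$$

The function $j$ is decreasing, and $j(r)\sim\sqrt{2/\pi}\,r^{-2}$. For large $\gamma$ we thus have $j(\gamma)\le\lambda j(\sqrt\lambda\gamma/2)$, which gives the displayed inequality when $\chi\ge q_0\gamma$. By induction, $\chi\le q_0\gamma+C$. ∎

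## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 1

**Step 1: a monotone clock.** For part (i), set $\Gamma=1$ and $B=1+\max_a|\xi_a(0)|$. For part (ii), subtract the common vector and set $B=0$. In both cases $-B\le\xi_a(0)\le2\Gamma+B$, and each class has a token with $\xi_a(0)\ge\Gamma-B$. Constants below depend only on $K,M,p,\eta,B$.

Let $\mathcal H_s$ be the history and $\mathbb E_s=\mathbb E[\,\cdot\mid\mathcal H_s]$. All three update modes have the form

$$
W_{s+1}-W_s=\mathbb E[\Delta_s\mid\mathcal H_{s+1}],
$$

where $\Delta_s$ is a single-prompt increment (2). For a mini-batch, take a uniformly chosen member and leave its index out of the history. For population updates, leave the whole sample out.

An increment (2) raises each $\xi_a$ by a nonnegative amount and raises both class averages by $\eta v|z|/M$. Let $S_s$ be $\Gamma$ plus the total increase of either average, and let $R_s=\|W_s^\perp\|$. Then

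$$
-B\le\xi_a\le MS_s+B,\qquad \max_{a\in\mathcal A_i}\xi_a\ge\max(\Gamma,S_s-\Gamma)-B\ge S_s/2-B\quad(i=0,1).
$$

So some correct token outscores every wrong token by at least

$$
(S_s/2-2B)|z|-2R_s\|y\|.\tag{3}
$$

In particular,

$$
\theta(W_s)\le\frac{4R_s}{S_s-4B}\qquad\text{when }S_s>4B.\tag{4}
$$

Put $g_s=\mathbb E_s[D(x)\min(|z|,1)]$. The variable $(\eta/M)\,\mathbb E[v\min(|z|,1)\mid\mathcal H_{s+1}]$ has conditional mean $\eta g_s/M$. It is at most $S_{s+1}-S_s$ and at most $\eta K/M$. Summing it until $S_s$ reaches $2H$ gives, for $H\ge1$,

$$
\mathbb E\sum_s\mathbf 1\{S_s<2H\}\,g_s\le CH.\tag{5}
$$

**Step 2: lower bounds on progress.** Fix a large $H$. Call step $s$

- *coarse* if $S_s<2H$ and $R_s\le H^2$;
- *fine* if $H\le S_s<2H$ and $R_s\le H^{1+\vartheta/p}$.

Fine steps are coarse.

Every $K$-regular density is at least $c$ on the ball of radius 3. Indeed, the tail bound forces a value bounded below at some point of a fixed ball, and the second regularity condition transfers that bound.

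At a coarse step, all scores are bounded on $\|x\|\le H^{-2}$. By (C2),

$$
g_s\ge cH^{-2(p+1)}.\tag{6}
$$

At a fine step, fix $y$ with $\|y\|\le H^{-\vartheta/p}/8$. By (3), the log-odds of class 1 are positive at $z=1$ and negative at $z=-1$. They are $CH$-Lipschitz in $z$. Thus $P(1-P)\ge c$ on an interval of length $2/H$ around a root. The integral of $\min(|z|,1)$ over this interval is at least $H^{-2}$. Integrating over $y$ gives

$$
g_s\ge cH^{-2-\vartheta(p-1)/p}\ge H^{-2-\vartheta}.\tag{7}
$$

**Step 3: a coarse energy bound.** Let $\omega_a$ be the rows of $W_s^\perp$, and put $h_{ab}=\langle\omega_a-\omega_b,y\rangle$ and $\ell=\log^2H$. The matrix $\Delta_s^\perp$ is a convex combination, with weights $v_{ab}/v$, of the pair moves $\eta v(e_a-e_b)y^\top$. Jensen's inequality gives

$$
\mathbb E_s[R_{s+1}^2-R_s^2]_+\le2\eta\,\mathbb E_s\sum_{a,b}\bar v_{ab}\big[h_{ab}+2\eta K\|y\|^2\big]_+.\tag{8}
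$$

At a coarse step, the bracket is at most $CH^2(1+\|x\|^2)$. Two parts of the expectation are therefore smaller than every power of $H$:

- the part with $\|x\|>\ell$, by the tail bound;
- the part with $\|x\|\le\ell$ and $h_{ab}>(2B+1)\ell$, where (C1) gives $\bar v_{ab}\le Ke^{-h_{ab}-(\xi_a+\xi_b)|z|}\le Ke^{-\ell}$.

By (6), these parts total at most $g_s$. The rest is at most $C\ell^2\,\mathbb E_s[D\mathbf 1\{\|x\|\le\ell\}]$.

Let $\rho=1/(C_1H)$ for a large constant $C_1$. The region $|z|\ge\rho$ contributes at most $g_s/\rho$ to the last expectation. On $|z|<\rho$, translate $x$ by $\rho\operatorname{sign}(z)u$. This preserves the correct class and changes each $\log\pi_a$ by at most 1. On $\|x\|\le\ell$, it changes the density by a bounded factor. By (C3), this region contributes at most $Cg_s/\rho$. Hence, at coarse steps,

$$
\mathbb E_s[R_{s+1}^2-R_s^2]_+\le C\ell^2Hg_s.\tag{9}
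$$

**Step 4: gaining a power of $H$.** Apply Lemma B.2 with $L_0=H^\vartheta$, so that $L_{n-1}=H^{1/6}$. Write $\Psi_s=\Psi(W_s^\perp)$.

Since $\Psi$ is convex, (8) holds for $\Psi_s$ with the bracket replaced by the sum in Lemma B.2. At a fine step, discard the same two negligible parts. A remaining term of index $j$ is at most $CL_j\ell^2$. It vanishes unless

$$
\|\omega_a-\omega_b\|\ge\frac{L_{j+1}}{2\sqrt n}\qquad\text{and}\qquad|h_{ab}|\le CL_j\ell^2.
$$

Thus $y$ must lie in a slab $E$ of width $C\ell^2L_j^{-5}$, determined by the history and the pair $(a,b)$.

By the tail bound, two-dimensional marginal densities are bounded. Since $D\le K$, for $0<\rho\le1$ we get

$$
\mathbb E_s[D\mathbf 1_E]\le\frac{g_s}\rho+K\,\mathbb P_s(|z|\le\rho,\ y\in E)\le\frac{g_s}\rho+C\rho\ell^2L_j^{-5}.
$$

Choose $\rho=L_j^2/H$. By (7), $1/H\le L_0Hg_s$. The term of index $j$ therefore contributes at most

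$$
CL_j\ell^2\Big(\frac{Hg_s}{L_j^2}+\frac{\ell^2L_0Hg_s}{L_j^3}\Big)\le\frac{C\ell^4Hg_s}{L_0}.
$$

Summing over $j$ and the pairs, we obtain at fine steps

$$
\mathbb E_s[\Psi_{s+1}-\Psi_s]_+\le C\ell^4H^{1-\vartheta}g_s.\tag{10}
$$

**Step 5: one doubling of the clock.** Combine (5) with (6), (7), (9) and (10), and apply Markov's inequality. For large $H$, the following all hold with probability at least $1-H^{-\vartheta/(2p)}$:

- there are finitely many coarse steps and at most $H^4$ fine steps;
- $\sum_{s\text{ coarse}}[R_{s+1}^2-R_s^2]_+\le\frac12H^{2+2\vartheta/p}$;
- $\sum_{s\text{ fine}}[\Psi_{s+1}-\Psi_s]_+\le H^{2-\vartheta/2}$.

Call this event $\mathcal E_H$, and let $T(H)=\inf\{s:S_s\ge H\}$.

Suppose $\mathcal E_H$ holds and $R_0\le H$. By induction on $s$, the second item gives $R_s\le H^{1+\vartheta/p}$ for all $s\le T(2H)$. Every step before $T(2H)$ is therefore coarse, so $T(2H)<\infty$. Every step in $[T(H),T(2H))$ is fine. Consequently,

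$$
T(2H)-T(H)\le H^4,\qquad R_s^2\le R_{T(H)}^2+2H^{2-\vartheta/2}\quad\text{for }T(H)\le s\le T(2H).\tag{11}
$$

**Step 6: all doublings.** Take $H=2^k\Gamma$ for $k\ge0$.

In part (i), the Borel–Cantelli lemma gives $\mathcal E_H$ for all large $k$ almost surely. Summing (11) yields $s=O(S_s^4)$ and $R_s=O(S_s^{1-\vartheta/4})$. By (4), $\theta(W_s)=O(s^{-\vartheta/16})$.

In part (ii), all the events $\mathcal E_H$ hold with probability at least $1-C\Gamma^{-\vartheta/(2p)}$. Then $R_s\le\varepsilon\Gamma+CS_s^{1-\vartheta/4}$ for every $s$. Since $B=0$ and $S_s\ge\Gamma$, (4) finishes the proof. ∎

### C.2 Proof of Theorem 2

Let $\phi,\Phi$ be the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. Let $\bar W_s$ be the population trajectory from zero through both phases. Write $\gamma=\gamma_N$ and $\tau=\eta N$.

**Step 1: reduction to the population trajectory.** Each population loss is convex, with Hessian at most $(1+\|\mu\|^2)I$. For small $\eta$, the map $W\mapsto W-\eta\nabla f(W)$ is therefore nonexpansive on both tasks.

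For any $V$, convexity and Lemma B.3 give, during the first phase,

$$
\mathbb E\|W_{s+1}-V\|^2\le\mathbb E\|W_s-V\|^2-(2\eta-C\eta^2)\,\mathbb Ef_{\mathsf A}(W_s)+2\eta f_{\mathsf A}(V).
$$

Take $C\eta\le1$ and $V=\tau^{1/3}V_0$, for which $f_{\mathsf A}(V)\le n\,\mathbb Ee^{-\tau^{1/3}|z|}\le C\tau^{-1/3}$. Summing gives

$$
\mathbb E\|W_N-V\|^2+\eta\sum_{s<N}\mathbb Ef_{\mathsf A}(W_s)\le2\|W_0\|^2+C\tau^{2/3}.\tag{12}
$$

Applied to $\bar W$, this shows $\gamma\le C\tau^{1/3}$. By Lemma B.4, $f_{\mathsf A}(\bar W_s)\ge\mathbb E\log(1+e^{-2\gamma|z|})\ge c/(1+\gamma)$ for $s\le N$. So (12) also gives $\gamma\ge c\tau^{1/3}-1$. These constants do not depend on $\eta$.

The gradient noise is centered and the mean update is nonexpansive. Thus each step increases $\mathbb E\|W_s-\bar W_s\|^2$ by at most $\eta^2$ times the second moment of the gradient. We bound this by Lemma B.3 and (12) in the first phase, and by $C\eta^2$ per step in the second. If $k_N=O(\gamma)$, then

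$$
\limsup_{N\to\infty}\gamma^{-2}\,\mathbb E\|W_s-\bar W_s\|^2\le C\eta\qquad\text{for }s\in\{N,N+k_N\},\tag{13}
$$

uniformly over bounded $W_0$.

Fix $\varepsilon>0$. By Lemma B.4 and Markov's inequality, for small $\eta$ and large $N$, with probability at least $1-\delta$,

$$
\|W_N/\gamma-V_{q_N}\|\le\varepsilon,\qquad\|W_{N+k_N}-\bar W_{N+k_N}\|\le\varepsilon\gamma.\tag{14}
$$

The first bound makes $W_N$ correct whenever $|z|>2\varepsilon\|x\|$. Hence $\mathcal L_{\mathsf A}(W_N)\le C\varepsilon$.

For Remark 1, take $\lambda=1$ and $W_0=0$. All spare rows then stay equal during the first phase, and $q_N=0$. Subtracting their common value shows that $W_N$ is $((1-2\varepsilon)\gamma,5\varepsilon)$-aligned when $\varepsilon\le1/6$.

**Step 2: following a candidate path.** For each $q\in[0,q_0]$, we will choose a $C^1$ path $X_q$ on a common interval $[0,t_*]$, with $X_q(0)=V_q$. Define its defect by

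$$
\operatorname{def}_q(t)=\limsup_{\gamma\to\infty,\ t'\to t}\big\|X_q'(t')+\nabla f_{\mathsf B}(\gamma X_q(t'))\big\|.
$$

Suppose $\int_0^{t_*}\operatorname{def}_q\le\rho_*$ for all $q$, where $\rho_*>0$. Take $k_N=\lfloor t_*\gamma/\eta\rfloor$, which may also be rounded down to a multiple of any fixed integer.

Put $h=\eta/\gamma$. By nonexpansiveness, the distance between $\bar W_{N+j}/\gamma$ and $X_q(jh)$ grows in one step by at most

$$
\|X_q((j+1)h)-X_q(jh)+h\nabla f_{\mathsf B}(\gamma X_q(jh))\|.
$$

The gradients are bounded, so the reverse Fatou lemma applies to the sum. Along any subsequence with $q_N\to q$, it gives $\limsup\|\bar W_{N+k_N}/\gamma-X_q(t_*)\|\le\rho_*$.

Take $\varepsilon\le\rho_*/2$ in (14). By compactness of $[0,q_0]$, on that event and for large $N$,

$$
\|W_{N+k_N}/\gamma-X_q(t_*)\|\le2\rho_*\quad\text{for some }q\in[0,q_0].\tag{15}
$$

Predictions are invariant under positive scaling. It remains to choose the paths and evaluate the errors in these neighborhoods.

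**Step 3: a flow of biases.** For a large mean, weights along $d_{\mathsf B}$ act as biases. For $\beta\in\mathbb R^n$, put

$$
r=\frac{\beta_{a_2}-\beta_{a_1}}{1-q},\qquad l=\frac{\beta_{a_2}-\beta_{a_0}}{1+q}.
$$

With $\psi(r)=\mathbb E(z-r)_+$, define the convex function

$$
Q(\beta)=(1-q)\psi(r)+(1+q)\big(\psi(l)+l/2-\psi(0)\big).
$$

Both terms are nonnegative, and the second vanishes only at $l=0$. The gradient flow of $Q$ from zero is

$$
\beta_{a_1}'=-\bar\Phi(r),\qquad\beta_{a_0}'=\tfrac12-\bar\Phi(l),\qquad\beta_{a_2}'=\bar\Phi(r)+\bar\Phi(l)-\tfrac12,\tag{16}
$$

with all other coordinates zero.

We have $l'>0$ at $l=0$ and $r'>0$ at $r=0$. Hence at positive times $r,l>0$, $0<\beta_{a_0}<\beta_{a_2}$, and $\beta_{a_1}=-\beta_{a_0}-\beta_{a_2}$.

Let $\zeta=V_qu$. For $z\ge0$, token $a_2$ beats every token outside $\{a_0,a_1,a_2\}$ in the scores $\zeta z+\beta$. For $z<0$, token $a_0$ does. The unique top token is therefore

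$$
a_0\ \text{ if }z<-l,\qquad a_2\ \text{ if }-l<z<r,\qquad a_1\ \text{ if }z>r.\tag{17}
$$

Convexity gives $\frac{d}{dt}\frac12\|\beta-\beta^\circ\|^2\le Q(\beta^\circ)-Q(\beta)$ for any $\beta^\circ$. Since $Q$ decreases along the flow, $Q(\beta(t))\le Q(\beta^\circ)+\|\beta^\circ\|^2/(2t)$. Taking $\beta^\circ=-t^{1/4}e_{a_1}$ shows that $Q(\beta(t))\to0$ uniformly in $q$.

Thus $l\to0$ and $r\to\infty$ uniformly. As $(1-q)r\le3\beta_{a_2}$, we also have $\beta_{a_2}\to\infty$ and $\beta_{a_1}\to-\infty$. Fix a time $t_1$, independent of $m$ and $q$, at which

$$
\beta_{a_2}\ge1,\qquad\Phi(l)-\tfrac12\le\tfrac\delta2,\qquad\bar\Phi(\alpha|\beta_{a_1}|/2)\le\tfrac\delta2.\tag{18}
$$

**Step 4: proof of part (i).** Set

$$
X_q(t)=V_q+m^{-1}\beta(m^2t)\,d_{\mathsf B}^\top,\qquad t_*=t_1/m^2.
$$

Constants in this step do not depend on $m$ or $q$.

The scores of $X_q(t)$ are $\zeta z+\beta Y$, where $Y=\langle d_{\mathsf B},x\rangle/m$. On task $\mathsf B$, $Y\sim N(1,m^{-2})$ is independent of $z$. For $t>0$ and $Y>0$, (17) holds with thresholds $-lY$ and $rY$. As $\gamma\to\infty$, $\tilde\pi$ concentrates on the top token.

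At $Y=1$, the limiting mean of $e_{a^\star}-\tilde\pi$ is exactly the right side of (16). Averaging over $Y$ changes it by $O(1/m)$. Moreover,

$$
-\nabla f_{\mathsf B}=m\,\mathbb E[e_{a^\star}-\tilde\pi]\,d_{\mathsf B}^\top+\mathbb E\big[(e_{a^\star}-\tilde\pi)(x-\mu_{\mathsf B})^\top\big],
$$

and the last term has norm at most $\sqrt{2p}$. Since $X_q'=m\beta'd_{\mathsf B}^\top$, the defect is at most $C$. We may therefore take $\rho_*=C/m^2$.

Consider any matrix within $2\rho_*$ of $X_q(t_*)$. Its scores are $\zeta z+\beta(t_1)+o(1)$ on task $\mathsf B$ and $\zeta z-\alpha\beta(t_1)+o(1)$ on task $\mathsf A$. The remainders tend to zero in probability as $m\to\infty$, uniformly over $q$ and the matrix.

On $\mathsf B$, the limiting score of $a_2$ beats class 0 by at least $\min(z,1)$ when $z>0$. That of $a_0$ beats class 1 by at least $|z+l|$ when $z<-l$. The error is thus at most $\Phi(l)-\frac12+o(1)$.

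On $\mathsf A$, every limiting class-0 score is at most $|z|$, while that of $a_1$ is at least $\alpha|\beta_{a_1}|-|z|$. The error is thus at least $\frac12-\bar\Phi(\alpha|\beta_{a_1}|/2)-o(1)$.

Choose $m$ large, then $\varepsilon$ and $\eta$ small. Equations (14), (15) and (18) prove part (i).

**Step 5: proof of part (ii).** Set $X_q(t)=V_q+tG$, where

$$
G=(e_{a_2}-e_{a_1})\,\mathbb E_{\mathsf B}[\mathbf 1\{z>0\}x]^\top=(e_{a_2}-e_{a_1})\Big(\frac u{\sqrt{2\pi}}+\frac{\mu_{\mathsf B}}2\Big)^{\!\top}.
$$

Outside the set $(1-q_0)|z|\le2t\|G\|\|x\|$, the top token is $a_1$ for $z>0$ and $a_0$ for $z<0$. The integral of $\|x\|$ over that set is $O(t)$. So the defect is $O(t)$, and we may take $\rho_*=C_1t_*^2$ for any $t_*\le1$.

Consider the prompts with

$$
\|x\|\le2,\qquad\langle\mu_{\mathsf B},x\rangle\ge\|\mu_{\mathsf B}\|,\qquad-t_*\|\mu_{\mathsf B}\|/16<z<0.
$$

On these prompts, any matrix within $2\rho_*$ of $X_q(t_*)$ scores $a_2$ above every class-0 token by at least

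$$
t_*\|\mu_{\mathsf B}\|/2-3|z|-8C_1t_*^2.
$$

This is positive for a small fixed $t_*$, so all these prompts are misclassified. They have probability $2c>0$ under $\mathsf A$. Taking $\varepsilon$ small enough that $\mathcal L_{\mathsf A}(W_N)\le c$ completes the proof. ∎

### C.3 Proof of Corollary 3

Part (i) follows from Theorem 1 and Lemma B.1.

For part (ii), assume $\delta<1$ and apply Theorem 2(i) with $\delta/2$. In round $j$, use $N_j$ steps of $\mathsf A$ and then $k_{N_j}$ steps of $\mathsf B$, both multiples of the task length.

Choose the rounds recursively. Once the earlier rounds are fixed, there is $K_j$ such that the norm at the start of round $j$ exceeds $K_j$ with probability at most $2^{-j}$. Take $N_j$ large enough for Theorem 2 to apply to all starting norms at most $K_j$. Also require $N_j$ to be at least $j$ times the number of earlier steps.

Almost surely, every sufficiently late round then satisfies the conclusion of Theorem 2 with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, infinitely many rounds do so.

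At the end of such a round, a fraction $1-o(1)$ of all tasks are copies of $\mathsf A$. Each has lost at least $\frac12-\delta$ in accuracy from an earlier checkpoint. The other tasks contribute $o(1)$ to $\mathcal F^{(T)}$. ∎

### C.4 Proof of Theorem 4

**Step 1: the limiting reward.** By symmetry, the rows stay in $\operatorname{span}\{u,d_{\mathsf B}\}$ and stay equal within three groups. Number these $1=\mathcal A_1\setminus\{a_2\}$, $2=\{a_2\}$ and $3=\mathcal A_0$. Write the row of group $i$ as $\gamma(\zeta_iu+\beta_id_{\mathsf B}/m)$, and put $r=\beta_2-\beta_1$ and $l=\beta_2-\beta_3$. Let $J$ be the expected reward on $\mathsf B$.

Fix $\Lambda$ and restrict attention to the ball $\|W-W_0\|\le\Lambda\gamma/m$. Along any sequence in this ball with $m,\gamma\to\infty$, we have $\zeta\to(1,0,-1)$. After passing to a subsequence, $\beta$ also converges.

If the limit $J_\infty$ of $J$ exceeds 1, then $a_2$ must be on top for an interval of positive $z$. Hence $r>\max(0,-l)$, and

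$$
1+\frac\kappa2-J_\infty=\big|\Phi(l)-\tfrac12\big|+\kappa\bar\Phi(r)+\kappa\big(\Phi(\max(0,-l))-\tfrac12\big).\tag{19}
$$

At $W_0$, the limit is $1+2c_0$, where $2c_0=\kappa(\Phi(\varepsilon)-\frac12)>0$.

The limiting error on $\mathsf B$ is $|\Phi(l)-\frac12|$. On $\mathsf A$, group 1 beats group 3 when $2z+\alpha(r-l)>0$. A small value of (19) forces $l$ to be near zero and $r$ to be large. So we can fix $\delta'>0$ such that $J_\infty\ge1+\kappa/2-\delta'$ implies both claimed error bounds with $\delta/2$ in place of $\delta$.

**Step 2: a gradient lower bound.** We claim there is $c_1>0$, independent of $\Lambda$, such that for large $m,\gamma$,

$$
1+c_0\le J\le1+\frac\kappa2-\delta'\quad\Longrightarrow\quad\|\nabla J\|\ge c_1m/\gamma\tag{20}
$$

for all matrices of the above form in the ball.

Take a convergent sequence as in Step 1 that satisfies the left side. Let $p_i$ and $r_i$ be the probability and reward of group $i$, and let $Y=\langle d_{\mathsf B},x\rangle/m$. Then

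$$
\frac{\partial J}{\partial\beta_i}=\gamma\,\mathbb E\Big[Y\sum_jp_ip_j(r_i-r_j)\Big].
$$

For $i\ne j$, we have $p_ip_j\le M\exp(-\gamma|(\zeta_i-\zeta_j)z+(\beta_i-\beta_j)Y|)$. Thus $\gamma\int p_ip_j\,dz$ is bounded uniformly in $Y$, and dominated convergence applies as $Y\to1$.

Near a crossing of the top two scores, $p_ip_j$ is asymptotically a logistic density in the score difference. Hence the measures $\gamma p_1p_2\,dz$ and $\gamma p_2p_3\,dz$ converge to unit masses at $r$ and $-l$. The measure $\gamma p_1p_3\,dz$ vanishes, because group 2 is strictly on top where groups 1 and 3 cross. Therefore

$$
\frac{\partial J}{\partial\beta_1}\to-\kappa\phi(r),\qquad\text{and}\qquad\lim\Big|\frac{\partial J}{\partial\beta_3}\Big|\ge\phi(l)\quad\text{if }l\ne0.
$$

By (19), $|\Phi(l)-\frac12|\le\frac12-c_0$, so $\phi(l)$ is bounded below. If $l=0$, then (19) gives $\kappa\bar\Phi(r)\ge\delta'$, so $\phi(r)$ is bounded below. Neither bound involves $\Lambda$. Since $\|\nabla J\|\ge\frac{m}{\gamma\sqrt M}|\partial J/\partial\beta_i|$, the claim follows.

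**Step 3: the length of the ascent.** The function $J$ is $C(1+m^2)$-smooth. For small $\eta$,

$$
J(W_{s+1})-J(W_s)\ge\tfrac12\|\nabla J(W_s)\|\,\|W_{s+1}-W_s\|.
$$

For large $m,\gamma$, we have $J(W_0)\ge1+c_0$, so the total possible increase of $J$ is at most $1/2$. While (20) applies, the total distance traveled is therefore at most $\gamma/(c_1m)$.

Choose $\Lambda=1/c_1$. By induction, the iterates stay in the ball up to and including the first time that $J>1+\kappa/2-\delta'$. That time is finite, because each earlier step raises $J$ by at least $\frac\eta2(c_1m/\gamma)^2$. Step 1 gives the claimed errors at this iterate. ∎
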